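\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{conjecture}{Conjecture}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{{\bf A}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bh}{{\bf h}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle_t}

\begin{document}

\title{Long term behaviour of reflected Ornstein--Uhlenbeck processes
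interacting on a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
We study the interacting reflected Ornstein--Uhlenbeck processes that
Puhalskii and Shcherbakov obtained as a diffusion limit of Markov chains with
log-linear interaction. For every finite graph and all values of the
parameters we determine whether the system is positive recurrent, null
recurrent or transient. Their conjectured classification fails at the critical
cooperative interaction, where a connected graph gives null recurrence.
For competition without self-interaction all three types occur. The type is
decided by two integers $d$ and $k$, defined through the critical independent
sets of the graph. In this regime the transition density is asymptotic to a
multiple of $t^{-d/2}(\log t)^{-k}$, and the growth exponents of the components
are asymptotically uniform on a $k$-dimensional polytope. For competition with
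positive self-interaction, the surviving components form a maximal independent
set. The recurrence classification extends to all symmetric drift matrices.
}
\end{abstract}

\section{Introduction}
\label{intro}

The subject of this paper is a diffusion in an orthant whose coordinates are
labelled by the vertices of a finite graph. Each coordinate is an
Ornstein--Uhlenbeck (OU) process reflected at zero, with an additional drift
proportional to the sum of its neighbours. Puhalskii and
Shcherbakov~\cite{PS} derived this process as the heavy traffic limit of queues
with log-linear interaction. They asked for its long term behaviour on a
general graph, and conjectured an answer modelled on the known one for the
discrete system.

We solve this problem for all finite graphs and all parameters. Away from the
critical parameters the diffusion has the same recurrence type as the discrete
system. At the critical parameters the two are governed by different graph
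invariants, and the diffusion can even be positive recurrent when the discrete
system is transient. In the critical cases we also find the exact decay of the
transition density and the limit distribution of the rescaled process.

\section{The model}
\label{model}

Let $G=(V,E)$ be a finite undirected graph without loops, with $n=|V|\ge1$
vertices. We write $u\sim v$ for adjacent vertices, $\A$ for the adjacency
matrix and $\nu(G)$ for its largest eigenvalue. The Euclidean scalar product
and norm are $(\cdot,\cdot)$ and $|\cdot|$. Given $\alpha,\beta\in\R$, let
$X(t)=(X_v(t),\,v\in V)\in\R_+^V$ solve
\begin{equation}
\label{sde}
dX_v(t)=\big(\alpha X_v(t)+\beta(\A X(t))_v\big)\,dt+\sqrt2\,dB_v(t)+d\phi_v(t),
\quad v\in V.
\end{equation}
Here the $B_v$ are independent standard Brownian motions, and $\phi_v$ is
continuous, nondecreasing and grows only when $X_v=0$. The initial state $\bx$
is deterministic, and is shown in the notation $\P_\bx$ when necessary. Since
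the drift and the Skorohod map are Lipschitz, \eqref{sde} has a unique solution
for all times, path by path. The process is reversible with respect to the
measure
\begin{equation}
\label{m}
m(d\bx)=e^{-(\bH\bx,\bx)/2}\,d\bx,\quad \bx\in\R_+^V,
\end{equation}
where $\bH=-\alpha\bI-\beta\A$.

We call $X$ \emph{transient} if $|X(t)|\to\infty$ a.s., and \emph{recurrent} if
it a.s.\ visits every nonempty open set at arbitrarily large times, in both
cases from every initial state. A recurrent process is \emph{positive
recurrent} if it has a stationary distribution, and \emph{null recurrent}
otherwise.

The interaction is cooperative for $\beta>0$ and competitive for $\beta<0$. If
$\beta=0$ or $E=\emptyset$, then deleting all edges and putting $\beta=-1$ does
not change the process. So we assume throughout, without loss of generality,
that \emph{either $\beta<0$, or $\beta>0$ and $E\ne\emptyset$}. Put
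\begin{equation}
\label{sigma}
\sigma=\alpha+\max(\beta,0)\,\nu(G).
\end{equation}
The critical set $\{\sigma=0\}$ consists of two half-lines. The cooperative one
is $\alpha<0$, $\beta=\beta_{cr}:=-\alpha/\nu(G)$, and the competitive one is
$\alpha=0$, $\beta<0$.

The discrete counterpart of $X$ is the Markov chain on $\mathbb Z_+^V$ with
birth rates $e^{\alpha x_v+\beta(\A\bx)_v}$ and unit death rates. It was
introduced in~\cite{SV} and classified in~\cite[Theorem 2.3]{JVS}. The chain is
\begin{itemize}
\item positive recurrent, if $\sigma<0$,
\item null recurrent, if $\alpha=0$, $\beta<0$ and $G$ has no independent set of
three vertices, and
\item transient in all other cases.
\end{itemize}
For the diffusion, the case of one vertex is classical, see~\cite{WG}. For
$n\ge2$, Conjecture~1 of~\cite{PS} predicts positive recurrence if $\sigma<0$,
null recurrence if $\alpha=0$, $\beta\le0$ and $n=2$, and transience if either
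$\alpha>0$, or $\alpha<0$ and $\sigma\ge0$. It makes no prediction on the
competitive half-line for $n\ge3$.

That half-line is the difficult case. There the measure $m$ is concentrated
near the faces of the orthant spanned by independent sets. These faces have
different dimensions and intersect each other, and the layers around them get
thinner far from the origin. Thus the geometry is unlike that of the
rotationally symmetric domains for which Pinsky~\cite{Pinsky} found an integral
test for reflected Brownian motion.

Our approach is to compare the law of $X(t)$ with the measure
$e^{-|\bx|^2/4t}m(d\bx)$. This cutoff was used for one-dimensional
asymptotically flat potentials in~\cite{AKB}, and self-similar profiles for
logarithmic potentials are studied in~\cite{BDS}. Two observations make the
comparison possible here. First, although $\bH$ is indefinite, the cut-off
measure is log-concave in the variables $\log x_v$. Second, a critical
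independent set yields a linear vector field that gives a sharp lower bound on
the rate of dissipation. The total mass of the cut-off measure is found by
linear programming. The order of a closely related integral was found in this
way by Andriolo, Nguyen, Richards and Sulejmanpasic~\cite{ANRS}, in an
equilibrium study of entropic order. Our Lemma~\ref{le:Z} uses the same change
of variables and splitting of coordinates.

Section~\ref{main} introduces the graph invariants and states the results.
They are proved in Sections~\ref{proof} and~\ref{super}.
Section~\ref{general} extends the classification to arbitrary symmetric
matrices, and Section~\ref{problem} contains an open problem.

\section{Critical independent sets and the main results}
\label{main}

For later use, the following definitions allow loops, a loop at $v$ meaning
that $v\sim v$. A set $I\subseteq V$, possibly empty, is \emph{independent} if
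there are no $u,v\in I$ with $u\sim v$. Let $N(I)$ be the set of vertices that
have a neighbour in $I$, and put
\[
d(G)=\max\{|I|-|N(I)|:\ I\text{ is independent}\}\ge0.
\]
An independent set attaining the maximum is called
\emph{critical}~\cite{Zhang}. The intersection of all critical independent sets
is denoted by $\ker(G)$, as in~\cite{LM}. Define the polytope
\[
\cP(G)=\operatorname{conv}\{\one_I-\one_{N(I)}:\ I\text{ is a critical
independent set}\}\subset\R^V
\]
and let $k(G)=\dim\cP(G)$. Thus $d(G)=k(G)=0$ if and only if $|N(I)|>|I|$ for
every nonempty independent set $I$.

The next lemma is a form of the well known half-integrality of fractional
independent sets, cf.~\cite{NT}.

\begin{lemma}
\label{le:LP}
The linear program
\begin{equation}
\label{LP}
\text{maximise }\sum_{v}a_v\quad\text{subject to}\quad a_v\le1\ (v\in V),
\qquad a_u+a_v\le0\ (u\sim v)
\end{equation}
has the value $d(G)$, and its set of maximisers is $\cP(G)$.
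\end{lemma}
\begin{proof}
For an independent set $I$, the vector $\one_I-\one_{N(I)}$ is feasible.
Conversely, let $\ba$ be feasible. For $s>0$ put $I_s=\{v:a_v>s\}$ and
$J_s=\{v:a_v<-s\}$. Then $I_s$ is independent, $N(I_s)\subseteq J_s$, and
$I_s=\emptyset$ for $s\ge1$. Since $\ba=\int_0^\infty(\one_{I_s}-\one_{J_s})ds$,
\[
\sum_va_v\le\int_0^1\big(|I_s|-|N(I_s)|\big)\,ds\le d(G).
\]
If equality holds, then $J_s=\emptyset$ for a.e.\ $s>1$, while for a.e.\ $s<1$
the set $I_s$ is critical and $J_s=N(I_s)$. Hence $\ba\in\cP(G)$.
\end{proof}

In particular, $d(G)$ and $k(G)$ can be computed in polynomial time. By
duality, $d(G)$ equals $n$ minus twice the fractional matching number of $G$.

In the cooperative case, let $r(G)$ be the multiplicity of the eigenvalue
$\nu(G)$. By the Perron--Frobenius theorem, the eigenspace has an orthonormal
basis $\xi_1,\ldots,\xi_{r(G)}$ of nonnegative vectors whose supports are
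distinct connected components of $G$.

Our principal result is the following classification.

\begin{theorem}
\label{the:1}
\begin{enumerate}
\item[1)] If $\sigma<0$, then $X$ is positive recurrent. If $\sigma>0$, then $X$
is transient.
\item[2)] Let $\alpha<0$ and $\beta=\beta_{cr}$. Then $X$ is null recurrent if
$r(G)\le2$, in particular if $G$ is connected, and transient if $r(G)\ge3$.
\item[3)] Let $\alpha=0$ and $\beta<0$. Then $X$ is
\begin{itemize}
\item positive recurrent, if $|N(I)|>|I|$ for every nonempty independent
set~$I$,
\item transient, if either $d(G)\ge3$, or $d(G)=2$ and $k(G)\ge2$, and
\item null recurrent otherwise.
\end{itemize}
\end{enumerate}
\end{theorem}

Let $p_t(\bx,\by)$ be the transition density of $X$ with respect to $m$.

\begin{theorem}
\label{the:2}
Let $\sigma=0$. Put $(d,k)=(r(G),0)$ if $\beta>0$, and $(d,k)=(d(G),k(G))$ if
$\beta<0$. There is a constant $C=C(\beta,G)\in(0,\infty)$ such that, uniformly
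for $\bx,\by$ in compact sets,
\[
\lim_{t\to\infty}t^{d/2}(\log t)^k\,p_t(\bx,\by)=C.
\]
\end{theorem}

\begin{theorem}
\label{the:3}
Let $\sigma=0$ and $t\to\infty$.
\begin{enumerate}
\item[1)] If $\beta>0$, then $X(t)/\sqrt t$ converges in distribution to
$\sqrt2\sum_{i=1}^{r(G)}|g_i|\xi_i$, where the $g_i$ are independent standard
normal variables.
\item[2)] If $\beta<0$, then
\[
\bigg(\frac{\log X_v(t)}{\log\sqrt t},\ v\in V\bigg)
\]
converges in distribution to a uniformly distributed point of $\cP(G)$.
Moreover, $X_v(t)/\sqrt t\to0$ in probability for $v\notin D:=\ker(G)$. If
$D\ne\emptyset$, then $(X_v(t)/\sqrt t,\,v\in D)$ converges in distribution to
the law on $\R_+^D$ with density proportional to
\begin{equation}
\label{kerlaw}
e^{-|\by|^2/4}\prod_{u\in N(D)}\Big(\sum_{v\in D:\,v\sim u}y_v\Big)^{-1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{the:4}
Let $\sigma>0$.
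\begin{enumerate}
\item[1)] If $\beta>0$ and $G$ is connected, then $e^{-\sigma t}X(t)$ converges
a.s.\ to a strictly positive random multiple of $\xi_1$.
\item[2)] If $\beta<0$, then $e^{-\alpha t}X(t)$ converges a.s.\ to a random
vector whose support is an independent set, maximal under inclusion. For $v$
outside this support, $X_v(t)\to0$ a.s.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{examples}
{\rm
Here are some examples with $\alpha=0$ and $\beta<0$.

(a) Let $G$ be connected and regular, with at least one edge. Counting edges
gives $|N(I)|\ge|I|$, with equality for a nonempty independent $I$ only if $G$
is bipartite and $I$ is one of its sides. So $X$ is positive recurrent if $G$ is
not bipartite. If $G$ is bipartite, then $(d,k)=(0,1)$ and $X$ is null
recurrent.

(b) The complete bipartite graph $K_{p,q}$ with $1\le p<q$ has
$(d,k)=(q-p,0)$. So $X$ is transient if and only if $q\ge p+3$.

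(c) For the path with $2j$ vertices, $\cP(G)$ consists of the vectors
$(-s_1,s_1,\ldots,-s_j,s_j)$ with $-1\le s_1\le\dots\le s_j\le1$. So
$(d,k)=(0,j)$, and the limit exponents at the even vertices are the order
statistics of $j$ independent uniform variables on $[-1,1]$.

(d) Join an end of this path by an edge to the centre of $K_{1,3}$. The
resulting tree has $(d,k)=(2,j)$. The process is null recurrent for $j=1$ and
transient for $j\ge2$, so the logarithmic factor does affect the type.
}
\end{remark}

\begin{remark}
{\rm
By Theorem~\ref{the:1}, Conjecture~1 of~\cite{PS} is true except when
$\beta=\beta_{cr}$ and $r(G)\le2$, where it is false. The invariant measure of
the chain has an extra factor $\exp(|\alpha|\sum_vx_v/2)$, which causes
transience at $\beta_{cr}$ but disappears under the diffusion scaling. On the
cycle of length $7$ with $\alpha=0$ and $\beta<0$, the chain is transient while
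the diffusion is positive recurrent. Part 3) also corrects the ``only if''
assertion of \cite[Lemma 5.2]{PS}, since $m$ can be finite when $\alpha=0$. For
the triangle with $\beta=-1$, its mass is
$\int_{\R_+^3}e^{-xy-yz-zx}\,dx\,dy\,dz=\pi^{3/2}/2$.
}
\end{remark}

\section{The proofs of Theorems~\ref{the:1}--\ref{the:3}}
\label{proof}

Below $c,c_1,c_2,\ldots$ are positive constants that do not depend on $t$. It is
convenient to allow any symmetric matrix $\bH=(H_{uv})$ in~\eqref{m} and in the
equation
\begin{equation}
\label{sdeH}
dX(t)=-\bH X(t)\,dt+\sqrt2\,dB(t)+d\phi(t).
\end{equation}

By Tanaka's formula, $X$ has the law of the coordinatewise absolute value of the
gradient diffusion on $\R^V$ whose reversible measure is the extension of $m$
that is even in each coordinate. The density of this extension is positive and
locally Lipschitz. So the standard theory of symmetric diffusions applies, and
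$X$ corresponds to the Dirichlet form $\cE(f)=\int|\nabla f|^2dm$. A core is
$C_c^\infty(\R_+^V)$, whose elements need not vanish on the boundary. Let $P_t$
be the semigroup. We use the following known facts.
\begin{itemize}
\item[(F1)] (Harnack inequality~\cite{Moser}.) The density $p_t(\bx,\by)$ is
continuous, positive and symmetric. For every compact set $K$ there is $c$ such
that $p_t(\bx,\by)\le c\,p_{t+1}(\bx',\by)$ for all $\bx,\bx'\in K$,
$\by\in\R_+^V$ and $t\ge1$.
\item[(F2)] (Davies--Gaffney bound~\cite{Davies,Sturm}.) If a set $F$ lies at
distance at least $r$ from the support of $f$, then
$\int_F(P_tf)^2dm\le e^{-r^2/2t}\int f^2dm$.
\item[(F3)] (See \cite[Sections 1.5, 1.6 and 4.7]{FOT}; by (F1) there are no
exceptional initial states.) The process is either recurrent or transient.
Recurrence is equivalent to $\int_1^\infty p_t(0,0)\,dt=\infty$. It is also
equivalent to the existence of compactly supported Lipschitz functions $f_j$
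with $f_j\to1$ a.e.\ and $\cE(f_j)\to0$. Positive recurrence is equivalent to
finiteness of $m$.
\end{itemize}

We consider two types of matrices $\bH$. To each we attach integers $d,k$ and an
auxiliary matrix $\bS$.

\emph{Type A:} all entries of $\bH$ are nonnegative. Let $G_\bH$ be the graph,
possibly with loops, in which $u\sim v$ when $H_{uv}>0$. Put
$(d,k)=(d(G_\bH),k(G_\bH))$. Let $\bS$ be the diagonal matrix with diagonal
$\ba=\one_I-\one_{N(I)}$, where $I$ is a critical independent set of $G_\bH$.

\emph{Type B:} $\bH=-\alpha\bI-\beta\A$ with $\beta>0$ and $\sigma\le0$. This
matrix is positive semidefinite. Put $d=\dim\ker\bH$ and $k=0$, and let $\bS$ be
the orthogonal projection onto $\ker\bH$. Thus $\bS=0$ if $\sigma<0$, and
$\bS=\sum_i\xi_i\xi_i^T$ if $\sigma=0$.

The two types cover~\eqref{sde} whenever $\sigma\le0$. If $\sigma=0$, then
$(d,k)$ is as in Theorem~\ref{the:2}. If $\sigma<0$, then $(d,k)=(0,0)$; for
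$\beta<0$ this is because every vertex of $G_\bH$ has a loop. For both types,
$\bS$ is symmetric, its eigenvalues belong to $\{-1,0,1\}$, and
\begin{equation}
\label{S}
\operatorname{tr}\bS=d,\qquad S_{uv}\ge0\ \ (u\ne v),\qquad
(\bS\bx,\bH\bx)\le0\ \ (\bx\in\R_+^V).
\end{equation}
Indeed, $(\bS\bx,\bH\bx)=\frac12\sum_{u,v}(a_u+a_v)H_{uv}x_ux_v$ for type A, and
$\bH\bS=0$ for type B.

In the four lemmas below $\bH$ is of type A or B. Define
\[
Z_t=\int_{\R_+^V}e^{-|\bx|^2/4t}\,m(d\bx),\qquad
\pi_t(d\bx)=Z_t^{-1}e^{-|\bx|^2/4t}\,m(d\bx),
\]
and write $\av{f}$ for the mean of $f$ under $\pi_t$.

\begin{lemma}
\label{le:Z}
The ratio $Z_t/(t^{d/2}(\log t)^k)$ has a finite positive limit as $t\to\infty$.
Moreover, Theorem~\ref{the:3} holds if $X(t)$ is replaced by a random vector
with the law $\pi_t$.
\end{lemma}
\begin{proof}
\emph{Type B.} Write $\bx=\sqrt t\sum_{i=1}^ds_i\xi_i+\bz$ with
$\bz\in(\ker\bH)^\perp$. Then
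\[
Z_t=t^{d/2}\iint e^{-|s|^2/4-(\bH\bz,\bz)/2-|\bz|^2/4t}\,
\one_{\{\bx\in\R_+^V\}}\,d\bz\,ds.
\]
The indicator converges a.e.\ to the indicator of the set where all $s_i>0$ and
where $z_v\ge0$ for all $v$ outside the supports of $\xi_1,\ldots,\xi_d$. This
set has positive measure, and $\bH$ is positive definite on $(\ker\bH)^\perp$.
Dominated convergence gives both assertions.

\emph{Type A.} Let the index $j$ run over the vertices and edges of $G_\bH$. For
a vertex $j=v$ put $\ell_j(\bw)=2w_v$, $r_j=2$ and $b_j=1/4$. For an edge
$j=\{u,v\}$ put $\ell_j(\bw)=w_u+w_v$, $r_j=0$ and $b_j=H_{uv}$, with
$b_j=H_{vv}/2$ for a loop. The constraints in~\eqref{LP} are then
$\ell_j(\ba)\le r_j$. With $L=\log\sqrt t$ and $x_v=e^{w_v}$,
\begin{equation}
\label{Phi}
Z_t=\int_{\R^V}e^{-\Phi_t(\bw)}d\bw,\qquad
\Phi_t(\bw)=-\sum_vw_v+\sum_jb_je^{\ell_j(\bw)-r_jL}.
\end{equation}
By the strict complementarity theorem~\cite{GT}, there are a maximiser $\ba^*$
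of~\eqref{LP} and multipliers $\lambda_j\ge0$ such that
$\sum_j\lambda_j\ell_j(\bw)=\sum_vw_v$ for all $\bw$, and $\lambda_j>0$ exactly
when $\ell_j(\ba^*)=r_j$. Let $J=\{j:\lambda_j>0\}$ and
\[
\mathcal A=\{\ba:\ \ell_j(\ba)=r_j\text{ for all }j\in J\}.
\]
By Lemma~\ref{le:LP}, the polytope $\cP=\cP(G_\bH)$ is the part of $\mathcal A$
where $\ell_j\le r_j$ for all $j\notin J$. These inequalities are strict at
$\ba^*$. Hence $\dim\mathcal A=k$, and $J$ consists of the constraints that are
tight on the whole of $\cP$.

Let $T$ be the linear space parallel to $\mathcal A$. Substituting
$\bw=L\ba+\bz$, with $\ba\in\mathcal A$ and $\bz\in T^\perp$, gives
\begin{equation}
\label{Zsplit}
Z_t=t^{d/2}L^k\int_{\mathcal A}\int_{T^\perp}\psi(\bz)\,\zeta_L(\ba,\bz)
\,d\bz\,d\ba,
\end{equation}
where $d\ba$ is the unit mass if $k=0$, and
\begin{align*}
\psi(\bz)&=\exp\Big(\sum_vz_v-\sum_{j\in J}b_je^{\ell_j(\bz)}\Big)
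=\prod_{j\in J}\exp\big(\lambda_j\ell_j(\bz)-b_je^{\ell_j(\bz)}\big),\\
\zeta_L(\ba,\bz)&=\exp\Big(-\sum_{j\notin J}b_j
e^{L(\ell_j(\ba)-r_j)+\ell_j(\bz)}\Big).
\end{align*}
As $L\to\infty$, we have $\zeta_L(\ba,\bz)\to\one_\cP(\ba)$ a.e. The forms
$\ell_j$, $j\in J$, have no common zero in $T^\perp\setminus\{0\}$, so
$\psi(\bz)\le c_1e^{-c_2|\bz|}$. Since $e^s\ge s^+$, for $L\ge1$ and
$0<\delta\le\min_jb_j$ we have
\[
\zeta_L(\ba,\bz)\le\exp\Big(c_3\delta|\bz|
-\delta\sum_{j\notin J}(\ell_j(\ba)-r_j)^+\Big).
\]
The last sum is a nonnegative convex function on $\mathcal A$ with the bounded
zero set $\cP$, so it grows at least linearly. Choosing $\delta<c_2/c_3$, we
see that the integrand in~\eqref{Zsplit} converges in $L^1$ to
$\psi(\bz)\one_\cP(\ba)$. This proves the first assertion. It also shows that,
under $\pi_t$, the pair $(\ba,\bz)$ converges in law to an independent pair,
with $\ba$ uniform on $\cP$ and $\bz$ having density proportional to $\psi$.
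In particular, $\bw/L=\ba+\bz/L$ converges in law to a uniform point of $\cP$.

It remains to treat $\bx/\sqrt t$ when $\bH=|\beta|\A$. The set $D=\ker(G)$
consists of those $v$ for which $a_v=1$ on all of $\cP$. For $v\notin D$ we have
$a_v<1$ a.e.\ on $\cP$, so $x_v/\sqrt t\to0$ in probability. Further,
$a_u=-1$ on $\cP$ for $u\in N(D)$. Therefore the elements of $J$ that involve a
vertex of $D\cup N(D)$ are exactly the vertices of $D$ and the edges between $D$
and $N(D)$. Also, vectors in $T$ vanish on $D\cup N(D)$. So $\R^{D\cup N(D)}$ is
a direct factor of $T^\perp$, and $\psi$ factorises accordingly. The variables
$y_v=e^{z_v}=x_v/\sqrt t$, $v\in D$, and $y'_u=e^{z_u}$, $u\in N(D)$, thus have
a limit joint density proportional to
\[
\exp\Big(-\frac{|\by|^2}4-|\beta|\sum_{u\in N(D)}y_u'
\sum_{v\in D:\,v\sim u}y_v\Big).
\]
Integrating out the $y_u'$ gives~\eqref{kerlaw}.
\end{proof}

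By Lemma~\ref{le:Z}, for every $s<1$,
\[
\av{e^{s|\bx|^2/4t}}=Z_{t/(1-s)}/Z_t\to(1-s)^{-d/2}.
\]
Convergence of moment generating functions near zero implies convergence of
means. Hence
\begin{equation}
\label{eps}
\eps(t):=2t\,\frac{Z_t'}{Z_t}-d=\frac{\av{|\bx|^2}}{2t}-d\to0,
\quad\text{as }t\to\infty.
\end{equation}

Let $\mathcal H_t$ be the Sobolev space with the squared norm
$\av{|\nabla f|^2+(1+|\bx|^2)f^2}$. Truncation and smoothing show that
$C_c^\infty(\R_+^V)$ is dense in it.

\begin{lemma}
\label{le:poinc}
For all $t>0$ and $f\in\mathcal H_t$,
\[
\av{f^2}-\av{f}^2\le2t\av{|\nabla f|^2}.
\]
For type A the factor $2t$ can be replaced by $t$.
\end{lemma}
\begin{proof}
We may take $f\in C_c^\infty(\R_+^V)$. Consider a probability density
proportional to $e^{-\Phi}$ on a convex domain, where $\Phi$ has a positive
definite Hessian $\Phi''$. The Brascamp--Lieb inequality~\cite{BL} states that
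the variance of $f$ is at most the mean of $((\Phi'')^{-1}\nabla f,\nabla f)$.
For type B we apply it in the variables $\bx$, where the Hessian is
$\bH+\bI/2t\ge\bI/2t$.

For type A we apply it in the variables $\bw$ (for a similar use of a
coordinatewise change of variables, see \cite[Section 6]{Klartag}). Every term
of $\Phi_t$ in~\eqref{Phi} is convex, and the vertex terms alone give
$\Phi_t''\ge\operatorname{diag}(x_v^2/t)$. Since
$\partial f/\partial w_v=x_v\,\partial f/\partial x_v$, the variance is at most
$t\av{|\nabla f|^2}$.
\end{proof}

\begin{remark}
{\rm
For $\alpha<0$ and $\beta<0$, the stationary distribution of~\eqref{sde} is
$\pi_t$ with $\bH=|\beta|\A$ and $t=1/(2|\alpha|)$. So the spectral gap of $X$
is at least $2|\alpha|$, however large the graph and however strong the
competition.
}
\end{remark}

The evolution of the density of $X(t)$ with respect to $\pi_t$ is controlled by
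the quadratic form
\[
\cD_t(f)=\av{|\nabla f|^2+\Big|\nabla f-\frac{f\bx}{2t}\Big|^2}
-\frac d{2t}\av{f^2},\qquad f\in\mathcal H_t.
\]
Note that $\cD_t(1)=\eps(t)/2t$. The next lemma is the central step.

\begin{lemma}
\label{le:gap}
The form $\cD_t$ is nonnegative. There are $c,t_0>0$ such that
$t\,\cD_t(f)\ge c\av{f^2}$ whenever $t\ge t_0$, $f\in\mathcal H_t$ and
$\av{f}=0$.
\end{lemma}
\begin{proof}
Put $F=\nabla f-f\bx/4t$. The parallelogram identity gives
\begin{equation}
\label{D2}
\cD_t(f)=\av{2|F|^2+\frac{|\bx|^2f^2}{8t^2}}-\frac d{2t}\av{f^2}.
\end{equation}
Suppose first that $f\in C_c^\infty(\R_+^V)$, and let $\rho$ be the Lebesgue
density of $\pi_t$. Since $\nabla\rho=-(\bH\bx+\bx/2t)\rho$,
\[
\operatorname{div}(f^2\rho\,\bS\bx)
=\rho\Big(2f\,(F,\bS\bx)+f^2\big(d-(\bS\bx,\bH\bx)\big)\Big).
\]
By~\eqref{S}, $(\bS\bx)_v\ge0$ on the face $x_v=0$. So the outward flux of
$f^2\rho\,\bS\bx$ is nonpositive. The divergence theorem and~\eqref{S} yield
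\[
\av{2f\,(F,\bS\bx)}\le-d\av{f^2}.
\]
Together with $|\bS\bx|\le|\bx|$ and~\eqref{D2}, this shows that
\begin{equation}
\label{square}
\cD_t(f)\ge2\av{\Big|F+\frac{f\,\bS\bx}{4t}\Big|^2}
=2\av{|\nabla f-f\nabla\theta|^2},\qquad
\theta(\bx):=\frac{((\bI-\bS)\bx,\bx)}{8t}.
\end{equation}
By density, \eqref{square} holds on $\mathcal H_t$. In particular, $\cD_t\ge0$.

The eigenvalues of $\bI-\bS$ belong to $\{0,1,2\}$. Hence
$0\le\theta\le|\bx|^2/4t$ and $2|\nabla\theta|^2\ge\theta/t$. Taking $f=1$
in~\eqref{square}, we get $\av{\theta}\le\eps(t)/2$.

Now let $\av{f}=0$ and put $g=fe^{-\theta}\in\mathcal H_t$. Since
$(1-e^{-\theta})^2\le\theta$,
\[
\av{g}^2=\av{f(1-e^{-\theta})}^2\le\frac{\eps(t)}2\av{f^2}.
\]
Also $|\nabla g|\le|\nabla f-f\nabla\theta|$, so Lemma~\ref{le:poinc}
and~\eqref{square} give
\begin{equation}
\label{g}
\av{g^2}\le t\,\cD_t(f)+\frac{\eps(t)}2\av{f^2}.
\end{equation}
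Put $K=8(d+1)$. On the set $\{|\bx|^2\le Kt\}$ we have $f^2\le e^{K/2}g^2$. On
its complement we use~\eqref{D2}:
\[
\av{f^2\one_{\{|\bx|^2>Kt\}}}\le\frac{\av{|\bx|^2f^2}}{Kt}
\le\frac{8t\,\cD_t(f)+4d\av{f^2}}K\le t\,\cD_t(f)+\frac12\av{f^2}.
\]
Adding the two contributions and using~\eqref{g}, we obtain
\[
\av{f^2}\le(1+e^{K/2})\,t\,\cD_t(f)+\frac{1+e^{K/2}\eps(t)}2\av{f^2}.
\]
The lemma now follows from~\eqref{eps}.
\end{proof}

Under $\P_\bx$, the density of $X(t)$ with respect to $\pi_t$ is
\[
u_t^\bx(\by)=Z_t\,e^{|\by|^2/4t}\,p_t(\bx,\by).
\]

\begin{lemma}
\label{le:chi}
As $t\to\infty$, $\av{(u^\bx_t-1)^2}\to0$ uniformly for $\bx$ in compact sets.
\end{lemma}
\begin{proof}
Let $\bx\in K:=\{\by\in\R_+^V:|\by|\le r_0\}$, where $r_0>0$. Write
$p=p_t(\bx,\cdot)$, $u=u_t^\bx$ and $h=e^{|\by|^2/4t}$. We differentiate the
integral $\int p^2h\,dm$, a quantity familiar from heat kernel
estimates~\cite{Grig}.

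By (F1), $p\le c_1P_{t+1}\one_K$ for $t\ge1$. Then (F2) gives
\[
\int_{|\by|\ge r_0+r}p^2\,dm\le c_2\,e^{-r^2/(2t+2)},\qquad r\ge0.
\]
Hence $\int p^2e^{|\by|^2/3t}dm$ is bounded, uniformly for $\bx\in K$ and for
$t$ in compact subsets of $[3,\infty)$. Let
\begin{equation}
\label{cutoff}
\eta_R(\by)=\min\big(1,(2-|\by|/R)^+\big).
\end{equation}
For $t>3$, testing the heat equation for $p$ against $\eta_R^2hp$ gives
\begin{multline*}
\frac d{dt}\int\eta_R^2p^2h\,dm
=-\int\eta_R^2\Big(|\nabla p|^2+\Big|\nabla p+\frac{p\by}{2t}\Big|^2\Big)h\,dm\\
-4\int\eta_Rp\,(\nabla p,\nabla\eta_R)\,h\,dm.
\end{multline*}
The last term is at most $\frac2R\int(\eta_R^2|\nabla p|^2+p^2)h\,dm$ in
absolute value. Integrate over a compact time interval. For $R\ge4$ the
gradient part of this bound is absorbed by the first term, whose time integral
is therefore bounded uniformly in $R$. Letting $R\to\infty$, we obtain the
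integrated identity with $\eta_R$ replaced by $1$ and without the last term.

Now $\av{u}=1$ and $\av{u^2}=Z_t\int p^2h\,dm$, while
\[
\nabla u=Z_th\Big(\nabla p+\frac{p\by}{2t}\Big),\qquad
\nabla u-\frac{u\by}{2t}=Z_th\nabla p.
\]
So $\chi(t):=\av{(u-1)^2}=\av{u^2}-1$ is locally absolutely continuous on
$(3,\infty)$. For a.e.\ $t$ we have $u\in\mathcal H_t$ and, by~\eqref{eps},
\[
\chi'(t)=-\cD_t(u)+\frac{\eps(t)}{2t}\big(1+\chi(t)\big).
\]
Since $\cD_t$ is a nonnegative quadratic form, Lemma~\ref{le:gap} gives, for
$t\ge t_0$,
\[
\frac ct\,\chi(t)\le\cD_t(u-1)\le2\cD_t(u)+2\cD_t(1)=2\cD_t(u)+\frac{\eps(t)}t.
\]
Choose $t_1>\max(3,t_0)$ such that $\eps(t)\le c/2$ for $t\ge t_1$. Then
$t\chi'(t)\le-\frac c4\chi(t)+\eps(t)$ for a.e.\ $t\ge t_1$, so that
\[
\chi(t)\le(t_1/t)^{c/4}\chi(t_1)+\int_{t_1}^t(s/t)^{c/4}\eps(s)\,\frac{ds}s.
\]
As $\chi(t_1)$ is bounded for $\bx\in K$ and $\eps(s)\to0$, the lemma is proved.
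\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:3}]
By Lemma~\ref{le:chi}, the total variation distance between the law of $X(t)$
and $\pi_t$ tends to zero. It remains to apply Lemma~\ref{le:Z}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:2}]
Let $\bH$ be any matrix of type A or B. By the Chapman--Kolmogorov equation,
symmetry and Lemma~\ref{le:chi},
\[
Z_t\,p_{2t}(\bx,\by)=\int u_t^\bx(\bz)u_t^\by(\bz)e^{-|\bz|^2/4t}\,\pi_t(d\bz)
=\frac{Z_{t/2}}{Z_t}+o(1)=2^{-d/2}+o(1).
\]
Since $Z_{2t}/Z_t\to2^{d/2}$, it follows that
\begin{equation}
\label{llt}
Z_t\,p_t(\bx,\by)\to1
\end{equation}
uniformly on compact sets. Lemma~\ref{le:Z} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:1}]
Let $\bH$ be of type A or B. By (F3), \eqref{llt} and Lemma~\ref{le:Z}, $X$ is
recurrent if and only if $\int_2^\infty t^{-d/2}(\log t)^{-k}dt=\infty$. Also,
$m(\R_+^V)=\lim_tZ_t$. Therefore
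\begin{equation}
\label{rule}
X\text{ is }\begin{cases}
\text{positive recurrent},&\text{if }d=k=0,\\
\text{transient},&\text{if }d\ge3,\text{ or }d=2\text{ and }k\ge2,\\
\text{null recurrent},&\text{otherwise.}
\end{cases}
\end{equation}
This settles all cases with $\sigma\le0$.

If $\sigma>0$, then $(\bH\bz,\bz)<0$ for some $\bz\in\R_+^V$: take $\bz=\xi_1$
if $\beta>0$, and a coordinate vector if $\beta<0$. We show that this property
implies transience for any symmetric $\bH$. By continuity, there are $c>0$ and
a subset $\Omega\subset\R_+^V$ of the unit sphere, of positive surface measure,
on which $(\bH\omega,\omega)\le-2c$. Let $f$ be Lipschitz with compact support.
For $r\in[1,2]$ and a.e.\ $\omega\in\Omega$, the Cauchy--Schwarz inequality
gives
\[
f(r\omega)^2\le\int_1^\infty e^{-cs^2}ds\,
\int_1^\infty|\nabla f(s\omega)|^2e^{cs^2}s^{n-1}\,ds.
\]
Hence $\int_\Omega\int_1^2f(r\omega)^2\,dr\,d\omega\le c_1\cE(f)$. By Fatou's
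lemma no sequence as in (F3) exists, so $X$ is transient.
\end{proof}

\section{The proof of Theorem~\ref{the:4}}
\label{super}

Put $Y(t)=e^{-\sigma t}X(t)$ and $M(t)=\sqrt2\int_0^te^{-\sigma s}dB(s)$. The
martingale $M$ converges a.s.

\emph{Part 1).} The matrix ${\bf L}=\beta(\nu(G)\bI-\A)$ is positive
semidefinite, its kernel is spanned by $\xi=\xi_1$, and
$dY=-{\bf L}Y\,dt+dM+e^{-\sigma t}d\phi$. We have $(Y,d\phi)=0$ and
$(\xi,d\phi)\ge0$. By It\^o's formula, for $a=0$ and $a=1$ the process
\[
|Y(t)-a\xi|^2+2\int_0^t({\bf L}Y(s),Y(s))\,ds+\frac n\sigma e^{-2\sigma t}
\]
is a nonnegative local supermartingale, so it converges. Thus the integral stays
bounded, and $|Y(t)|^2$ and $(Y(t),\xi)$ converge. The squared distance from
$Y(t)$ to $\R\xi$ converges and is integrable in $t$, so its limit is zero.
Hence $Y(t)\to W\xi$ for some $W\ge0$. Finally, $W\ge(\xi,M(\infty)-M(t))$ for
every $t$. So the conditional probability of $\{W>0\}$, given the past up to
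time $t$, is at least $1/2$. By L\'evy's zero--one law, $W>0$ a.s.

\emph{Part 2).} For linear competition of discrete populations, survival of only
mutually non-interacting components was proved in~\cite{PSV}. Here independence
of the surviving set is immediate, and the work lies in proving maximality.

Let $b=-\beta>0$ and note that $\sigma=\alpha$. The process $Y_v$ is the
Skorohod reflection of $Y_v(0)+M_v(t)-b\int_0^t(\A Y)_v\,ds$. Put
$\omega_v(s)=\sup_{r,r'\ge s}|M_v(r)-M_v(r')|$, so that
$\E\,\omega_v(s)=ce^{-\alpha s}$. Considering the last zero of $Y_v$ in $[s,t]$,
if there is one, we get
\begin{equation}
\label{mono}
Y_v(t)\le Y_v(s)+\omega_v(s),\qquad t\ge s.
\end{equation}
Hence $Y(t)$ converges a.s.\ to a finite vector $W$.

We shall use the following bound, valid for $\mu,\delta,T>0$:
\begin{equation}
\label{exc}
\P\Big(\sup_{0\le s\le t\le T}\big[\sqrt2(B_v(t)-B_v(s))-\mu(t-s)\big]
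\ge\delta\Big)\le c\,(1+\mu^2T)\,e^{-\mu\delta/2}.
\end{equation}
To obtain it, scale to $\mu=1$, take a union bound over the unit intervals
containing $s$, and recall that $\sup_t(\sqrt2B_v(t)-t)$ is a standard
exponential variable. Define
\[
\kappa(\bx)=\min_{v\in V}(\A\bx)_v.
\]

\begin{lemma}
\label{le:takeoff}
For every $K>0$, $\inf\{\P_\bx(W\ne0):\ \kappa(\bx)\le K\}>0$.
\end{lemma}
\begin{proof}
Let $(\A\bx)_v\le K$. The variable
\[
\Theta=\sum_{u\sim v}\Big(K+\omega_u(0)+\int_0^\infty\omega_u(s)\,ds\Big)
\]
is finite and independent of $M_v$. Let
$\tau=\inf\{t\ge1:bY_v(t)\le2\Theta+1\}$. For $u\sim v$ we have
$Y_u\le K+\omega_u(0)$ at all times, by~\eqref{mono}. On $[1,\tau)$ the drift of
$Y_u$ is at most $-2\Theta-1$, so $Y_u$ has a zero in every unit subinterval.
Hence $Y_u(t)\le\omega_u(t-1)$ for $2\le t<\tau$. It follows that
$\int_0^\tau(\A Y)_v\,ds\le2\Theta$, and so $Y_v(t)\ge M_v(t)-2b\Theta$ for
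$t\le\tau$. Therefore $\tau=\infty$ and $W_v>0$ on the event
\[
\Big\{\inf_{t\ge1}M_v(t)>2b\Theta+(2\Theta+1)/b\Big\}.
\]
This event has positive probability and depends on $\bx$ only through $v$.
\end{proof}

\begin{lemma}
\label{le:descent}
For all sufficiently large $K$ and all $\bx$ with $\kappa(\bx)\le2K$,
\[
\P_\bx\big(\kappa(X(t))>K\text{ for all }t\ge0\big)\le K^{-1/5}.
\]
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $K$ or $\bx$. Let $T=(\log K)^2$.
If $\Lambda\subseteq V$ contains two adjacent vertices, then the adjacency
matrix of the induced subgraph has an eigenvalue $-\lambda_\Lambda\le-1$. Fix a
corresponding unit eigenvector $\bh_\Lambda$, extended by zero to $V$, and put
$\gamma_\Lambda=\alpha+b\lambda_\Lambda\ge\alpha+b$. Outside an event of
probability $O(T^2K^{-1/4})$, the following statements hold.
\begin{itemize}
\item[(a)] $\omega_u(0)\le K$ for all $u$.
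\item[(b)] $\sqrt2(B_u(t)-B_u(s))-\frac12bK(t-s)<K^{-1/2}$ for all $u$ and
$0\le s\le t\le T$.
\item[(c)] For all such $\Lambda$ and all integers $0\le s<t\le T$,
\[
\Big|(\bh_\Lambda,X(s))+\sqrt2\int_s^te^{-\gamma_\Lambda(r-s)}
(\bh_\Lambda,dB(r))\Big|\ge K^{-1/4}.
\]
\end{itemize}
Indeed, (a) follows from Markov's inequality and (b) from~\eqref{exc}. In (c),
the integral is independent of $X(s)$ and is Gaussian with variance bounded
away from zero.

Suppose that (a)--(c) hold and that $\kappa(X(t))>K$ on $[0,T]$. We derive a
contradiction for large $K$. Call a vertex \emph{dead} from the first time its
component is zero, and \emph{alive} before that. A component that is at most
$K^{-1/2}$ has drift at most $-bK/2$. So, by (b), dead components stay below
$K^{-1/2}$ until time $T$. Since $\kappa>K$, every vertex has an alive
neighbour throughout $[0,T]$.

Consider an interval $[s,t]\subset[0,T]$ with integer endpoints and $t-s\ge n$,
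in which no vertex dies. Take $v$ with $(\A\bx)_v\le2K$ and an alive neighbour
$u$ of $v$. Let $\Lambda$ be the component of $u$ in the subgraph of alive
vertices. It contains an edge, because $u$ has an alive neighbour. By (a)
and~\eqref{mono}, $Y_u\le3K$ at all times. If $u'\sim u''$ belong to $\Lambda$
and $[r,r+1]\subset[s,t]$, then positivity of $Y_{u'}$ implies that
$b\int_r^{r+1}Y_{u''}\le Y_{u'}(r)+K$. By~\eqref{mono},
$Y_{u''}\le(Y_{u'}(r)+K)/b+K$ from time $r+1$ on. Applying this along paths
from $u$, we find that
\[
|(\bh_\Lambda,X(t))|\le c_1Ke^{\alpha t}.
\]
On the other hand, during $[s,t]$ the components in $\Lambda$ are not reflected,
and their neighbours outside $\Lambda$ are dead. So the drift of
$(\bh_\Lambda,X)$ is $\gamma_\Lambda(\bh_\Lambda,X)+O(K^{-1/2})$. Variation of
constants and (c) give
\[
|(\bh_\Lambda,X(t))|\ge\tfrac12K^{-1/4}e^{(\alpha+b)(t-s)}.
\]
Comparing the two bounds yields $t\le c_2(s+\log K)$. After increasing $c_2$,
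this holds for every interval $(s,t)\subset[0,T]$ without deaths. There are at
most $n$ deaths, so $T\le c_3\log K$, which is false for large $K$.
\end{proof}

Choose $K_0$ so large that Lemma~\ref{le:descent} holds for $K\ge K_0$ and
$\sum_{j\ge0}(2^jK_0)^{-1/5}\le1/2$. By the strong Markov property, from any
initial state $X$ reaches $\{\kappa\le K_0\}$ with probability at least $1/2$.
Lemma~\ref{le:takeoff} then gives $\inf_\bx\P_\bx(W\ne0)>0$. By L\'evy's
zero--one law,
\begin{equation}
\label{nonzero}
W\ne0\quad\text{a.s., for every graph with at least one vertex.}
\end{equation}

Suppose that $W_v>0$ and $u\sim v$. Then $Y_v$ is eventually not reflected, so
$\int_0^\infty Y_u\,dt<\infty$ and $W_u=0$. Thus the support of $W$ is
independent. The drift of $Y_u$ is eventually below a negative constant, so
$X_u$ has a zero in $[j-1,j]$ for all large $j$. The drift of $X_u$ equals
$e^{\alpha t}(\alpha Y_u-b(\A Y)_u)$, which is at most $-e^{\alpha j/2}$ on
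$[j-1,j+1]$ for all large $j$. By~\eqref{exc} and the Borel--Cantelli lemma,
a.s.\ on $\{W_v>0\}$,
\begin{equation}
\label{small}
\sup_{t\in[j,j+1]}X_u(t)\le e^{-\alpha j/4}\quad\text{for all large }j.
\end{equation}

Finally, fix an independent set $I$ such that $V'=V\setminus(I\cup N(I))$ is
nonempty. The components in $V'$ solve~\eqref{sde} for the subgraph induced by
$V'$, with $B_v$ replaced by
\[
\widetilde B_v(t)=B_v(t)-\frac b{\sqrt2}\int_0^t
\sum_{u\in N(I):\,u\sim v}X_u(s)\,ds.
\]
Let $\tau_R$ be the time at which $\int_0^t\sum_{u\in N(I)}X_u^2\,ds$ reaches
$R$. If the drift in $\widetilde B$ is stopped at $\tau_R$, then by Girsanov's
theorem the resulting law is equivalent to the Wiener measure on $[0,\infty)$.
Since \eqref{sde} is solved path by path, \eqref{nonzero} shows that a.s.\ on
$\{\tau_R=\infty\}$ we have $W_v>0$ for some $v\in V'$. But if the support of
$W$ is $I$, then $\tau_R=\infty$ for some integer $R$, by~\eqref{small}. So the
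support of $W$ equals $I$ with probability zero. It is therefore a.s.\ a maximal
independent set, and \eqref{small} applies to every vertex outside it. \qed

\section{Arbitrary symmetric interaction}
\label{general}

We return to~\eqref{sdeH} with any symmetric matrix $\bH$. This allows $\alpha$
to depend on the vertex and $\beta$ on the edge, with arbitrary signs. Recall
that $\bH$ is \emph{copositive} if $(\bH\bx,\bx)\ge0$ on $\R_+^V$. We reduce the
copositive case to type A by a simplicial decomposition, in the spirit of the
copositivity tests of~\cite{BD}.

\begin{lemma}
\label{le:cones}
If $\bH$ is copositive, then there are finitely many invertible matrices $\bM_i$
such that $\R_+^V=\bigcup_i\bM_i\R_+^V$ and all entries of the matrices
$\bH_i=\bM_i^T\bH\bM_i$ are nonnegative.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Suppose that
$(\bH\bx,\bx)>0$ on the standard simplex. Then $(\bH\bx,\by)>0$ whenever $\bx$
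and $\by$ are sufficiently close points of it. Take a fine triangulation, and
let the columns of $\bM_i$ be the vertices of its $i$-th simplex.

Otherwise $(\bH\bz,\bz)=0$ for some nonzero $\bz\in\R_+^V$. Since $\bz$
minimises the form over the orthant, $\bH\bz\in\R_+^V$. Every $\bx\in\R_+^V$ can
be written as $s\bz+\bx'$, where $s\ge0$, $\bx'\in\R_+^V$, and $x_v'=0$ for some
$v$ with $z_v>0$. For each such $v$, apply the induction hypothesis to the face
$\{x_v=0\}$, and add $\bz$ to the generators of each cone obtained.
\end{proof}

\begin{theorem}
\label{the:5}
Let $X$ solve~\eqref{sdeH} with a symmetric matrix $\bH$. If $\bH$ is not
copositive, then $X$ is transient. If $\bH$ is copositive, let $(d,k)$ be the
lexicographically largest of the pairs $(d(G_{\bH_i}),k(G_{\bH_i}))$, with
$\bH_i$ as in Lemma~\ref{le:cones}. Then $(d,k)$ depends only on $\bH$, and the
type of $X$ is given by~\eqref{rule}.
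\end{theorem}
\begin{proof}
The first assertion was established in the proof of Theorem~\ref{the:1}. Let
$\bH$ be copositive. Substitute $\bx=\bM_i\by$ on each cone. Since $|\bM_i\by|$
is comparable with $|\by|$, Lemma~\ref{le:Z} shows that, for $t\ge2$,
\[
c_1t^{d/2}(\log t)^k\le\int e^{-|\bx|^2/4t}\,m(d\bx)\le c_2t^{d/2}(\log t)^k.
\]
So $(d,k)$ depends only on $\bH$, and $m$ is finite if and only if $d=k=0$. It
remains to show that recurrence is equivalent to $(d,k)\le(2,1)$ in the
lexicographic order.

Let $X$ be recurrent and let $f_j$ be as in (F3). The functions $f_j(\bM_i\by)$
have the same properties for the matrix $\bH_i$, which is of type A. So the
process with the matrix $\bH_i$ is recurrent for each $i$, and \eqref{rule}
gives $(d,k)\le(2,1)$.

Conversely, if $(d,k)\le(2,1)$, then $m(|\bx|\le R)\le c_3R^2\log R$ for
$R\ge2$. The cutoffs~\eqref{cutoff} then satisfy $\cE(\eta_{2^l})\le c_4l$ for
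$l\ge1$, and their gradients live on disjoint annuli. Put
\[
s_j=\sum_{l=j}^{j^2}\frac1l,\qquad
f_j=\frac1{s_j}\sum_{l=j}^{j^2}\frac{\eta_{2^l}}l.
\]
Then $f_j=1$ on $\{|\bx|\le2^j\}$ and $\cE(f_j)\le c_4/s_j\to0$. By (F3), $X$ is
recurrent.
\end{proof}

\section{Open problem}
\label{problem}

Let $\alpha=0$, $\beta<0$ and $D=\ker(G)\ne\emptyset$. Theorem~\ref{the:3}
describes the components in $D$ at a single large time. The
density~\eqref{kerlaw} suggests that averaging over the small, rapidly
fluctuating components in $N(D)$ leaves a logarithmic interaction between the
components in $D$. We have not proved the corresponding statement for paths.

\begin{conjecture}
As $\lambda\to\infty$, the process
$(X_v(\lambda t)/\sqrt\lambda,\ v\in D)$, $t\ge0$, converges in distribution to
a diffusion in $\R_+^D$ started at the origin, whose Dirichlet form is
$\int|\nabla f|^2\,dm_D$ on $L^2(m_D)$, where
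\[
m_D(d\by)=\prod_{u\in N(D)}\Big(\sum_{v\in D:\,v\sim u}y_v\Big)^{-1}d\by.
\]
\end{conjecture}

The difficulty is that the drift of this diffusion is singular on the faces
where one of the sums vanishes, and near these faces the time scales of $D$ and
$N(D)$ are no longer separated.

\end{document}
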